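\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ball}{\mathcal{S}}
\newcommand{\CC}{\mathfrak{C}}
\newcommand{\ef}{\mathrm{Eff}}
\newcommand{\dof}{\mathrm{DoF}}
\newcommand{\Cs}{C_{\mathrm{sum}}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}

\title{A Short Proof of Achievable Rates for $K$-user Gaussian Interference Channels with Integer Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a $K$-user Gaussian interference channel with integer gains, power constraint $P$ and noise variance $N<P$. Jafarian and Vishwanath showed that its sum capacity is at least $\frac12\log(P/N)$ times the \emph{efficiency} of an associated noiseless channel. We give a self-contained proof of about one page. It replaces good nested lattices and layered codes by one random homomorphism into a torus, and needs only Chebyshev's inequality and a union bound. The same scheme proves their extension to real gains, in which the fractional parts of the gains count as noise. For integer gains it also shows that the efficiency can be replaced by the total degrees of freedom of the channel, which is the largest possible constant.
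\end{abstract}

\section{Introduction}

The two-user Gaussian interference channel (G-IFC) is comparatively well understood. Its capacity region is known under strong interference \cite{Sato}, and to within one bit in general \cite{ETW}. With more users, interference alignment becomes possible \cite{CJ,Motahari}, and much of what is known concerns the degrees of freedom (DoF). These are sensitive to the arithmetic of the gains \cite{EO}, and have been expressed through information dimension and through entropies of sums \cite{WSV,SB}. A DoF result does not by itself guarantee any rate at a given signal-to-noise ratio (SNR).

Jafarian and Vishwanath \cite{JV} obtained such a guarantee for integer gains. They attach a number called efficiency to each zero-error code for the noiseless channel, and allow the rows and columns of the channel matrix to be rescaled. Their main theorem \cite[Theorem 2]{JV} says that the best efficiency, multiplied by $\frac12\log\mathrm{SNR}$, can be approached as a sum-rate with no additive loss. The proof stacks copies of a code as the digits of a large integer and embeds the result in a field of prime order. It then maps this field into a nested lattice pair that is good for quantization and for channel coding, whose existence is imported from the theory in \cite{EZ,ELZ}.

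The shortest alternative that we can assemble from the literature uses the compute-and-forward theorem of Nazer and Gastpar \cite{NG}, which then carries the difficulty. That theorem can be based on the simplified construction of good nested lattices by Ordentlich and Erez \cite{OE}. It can also be based on nested linear codes over finite fields, through a Markov lemma and a quantization argument, as in Lim et al.\ \cite{Lim}. Other simplified treatments of lattice coding for the point-to-point channel include \cite{LB,DZB,Qi}.

The proof below uses none of these results. Two choices make it short. First, integer vectors are mapped directly into a continuous torus. Each probability is then an exact ratio of volumes, so there is no prime to choose, no discretization error and no lattice goodness to verify. Second, the power constraint is met by varying a \emph{single} auxiliary integer. An integer combination of $K$ such integers ranges over an interval only a constant factor longer, so this step costs no rate. In addition, the error bound depends only on the \emph{number} of noiseless outputs. Rescaling does not change that number, so layered codes are not needed.

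The ingredients have well-known sources. Sharing one linear code in order to decode a sum goes back to K\"orner and Marton \cite{KM} and underlies \cite{NG}. Averaging over a random linear ensemble is as in Loeliger \cite{Loeliger}, and dithering is as in Erez and Zamir \cite{EZ}. Selecting an admissible codeword through an auxiliary index is multicoding, used with linear codes by Padakandla and Pradhan \cite{PP} and by Lim et al.\ \cite{Lim}. These two finite-field schemes are the closest to ours. The random map $s\mapsto sg+u$ into a torus, with its pairwise independence, is the one used by Green and Wolf \cite[Lemma 2.1]{GW} to construct progression-free sets. Our contribution is to combine these ideas into a direct proof.

Sections \ref{sec:model} and \ref{sec:prelim} fix the model and the notation. Section \ref{sec:approach} outlines the approach and states the results. Section \ref{sec:ddc} treats the noiseless channel, and Section \ref{sec:int} completes the proof of the main theorem. Sections \ref{sec:real} and \ref{sec:dof} prove two extensions, on which the main theorem does not depend. Section \ref{sec:conc} concludes.

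\section{Channel Model}
\label{sec:model}

Over $n$ channel uses, Transmitter $j$ sends $x_j\in\R^n$ with $\|x_j\|^2\le nP$, and Receiver $i$ observes
\begin{equation}
\label{eq:model}
y_i=\sum_{j=1}^K H(i,j)\,x_j+z_i ,\qquad i=1,\dots,K.
\end{equation}
The noise coordinates are independent Gaussians with mean zero and variance $N$. The messages are independent and uniform, and Receiver $i$ wants the message of Transmitter $i$.

Rates $(R_1,\dots,R_K)$ are achievable if, for every $\eta>0$ and all large $n$, there is a code with at least $2^{n(R_j-\eta)}$ messages for each user $j$ and average error probability at most $\eta$. The supremum of the achievable sum-rates is written $\Cs(P/N)$. The total degrees of freedom is
\[
\dof(H)=\limsup_{Q\to\infty}\frac{\Cs(Q)}{\frac12\log Q}.
\]

\section{Preliminaries and Notations}
\label{sec:prelim}

Logarithms have base $2$. For an integer matrix $H$, let $\kappa\ge1$ be an integer with $\sum_j|H(i,j)|\le\kappa$ for all $i$. Given finite nonempty sets $\A_1,\dots,\A_K\subset\Z^k$, their \emph{output sets} under $H$ are
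\[
\B_i=\Big\{\sum_{j} H(i,j)\,a_j \;:\; a_1\in\A_1,\dots,a_K\in\A_K\Big\}.
\]
We call $(\A_1,\dots,\A_K)$ a \emph{codebook} for $H$ if, for each $i$, the sum $\sum_jH(i,j)a_j$ determines $a_i$. This is a zero-error code for the noiseless channel, which \cite{JV} calls the discrete deterministic interference channel (DD-IFC).

Let $\ball(v)=\{x\in\R^n:\|x\|^2\le nv\}$, and let $\T=\R^n/L\Z^n$ with $L=3\sqrt{nP}$. For $v\le P$, reduction modulo $L$ is injective on $\ball(v)$, so we also regard $\ball(v)$ as a subset of $\T$. A uniform point of $\T$ remains uniform when it is multiplied by a nonzero integer, or when an independent point is added to it. Hence, if $g_1,\dots,g_r$ are independent and uniform on $\T$, then
\begin{equation}
\label{eq:unif}
v_1g_1+\dots+v_rg_r\ \text{ is uniform on $\T$ for every nonzero } v\in\Z^r .
\end{equation}

\section{Our Approach and Main Results}
\label{sec:approach}

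As in \cite{JV}, the argument has a discrete step and a Gaussian step.

\noindent{\bf Step 1:} A Cartesian power of a rescaled codebook is a codebook for $H$ with small output sets (Lemma \ref{lem:power}).

\noindent{\bf Step 2:} In $n$ uses, the G-IFC can deliver the noiseless outputs whenever each output set has at most $2^{n\rho}$ elements, for a fixed $\rho<\frac12\log(P/N)$ (Lemma \ref{lem:main}).

The statements use two definitions from \cite{JV}.

\begin{defin}
\label{def:ef}
Let $\C=(\C_1,\dots,\C_K)$, with $\C_j\subset\Z^m$, be a codebook for an integer matrix. Let $W\ge2$ be the least integer such that each of its output sets lies in a translate of $\{0,\dots,W-1\}^m$. The efficiency of $\C$ is
\[
\ef(\C)=\frac{\sum_j\log|\C_j|}{m\log W}.
\]
\end{defin}

\begin{rem}
In \cite{JV}, $W$ is one plus the largest output, the outputs being tacitly nonnegative. In that case our $W$ is no larger, so our efficiency is no smaller. With negative outputs one must measure the range, as we do. Otherwise $H=I$ and $\C_j=\{-T,\dots,1\}$ would give unbounded efficiency.
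\end{rem}

\begin{defin}
\label{def:class}
The class $\CC[H]$ of an integer matrix $H$ consists of the integer matrices $H'$ with $H'(i,j)=H(i,j)\,r_j/d_i$, for some nonzero integers $r_j$ and nonzero rationals $d_i$. Its efficiency $\ef(\CC[H])$ is the supremum of $\ef(\C)$ over all codebooks $\C$ for all $H'\in\CC[H]$.
\end{defin}

A codebook has $|\C_j|\le W^m$, so $\ef(\CC[H])\le K$. The main theorem is the following.

\begin{thm}[{\cite[Theorem 2]{JV}}]
\label{thm:int}
Let $H\in\Z^{K\times K}$ and $P>N$. For every $\epsilon>0$, the following sum-rate is achievable:
\[
\sum_{i=1}^K R_i=\frac12\log\Big(\frac PN\Big)\big(\ef(\CC[H])-\epsilon\big).
\]
\end{thm}

For $P\le N$ the logarithm is not positive and there is nothing to prove. The next statement is \cite[Theorem 3]{JV} when $\hat H=\lfloor H\rfloor$.

\begin{thm}
\label{thm:real}
Let $H\in\R^{K\times K}$, $\hat H\in\Z^{K\times K}$ and $\Delta=H-\hat H$. Put $Z=N+P\max_i\sum_j\Delta(i,j)^2$, and suppose that $P>Z$. For every $\epsilon>0$, the following sum-rate is achievable:
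\[
\sum_{i=1}^K R_i=\frac12\log\Big(\frac PZ\Big)\big(\ef(\CC[\hat H])-\epsilon\big).
\]
\end{thm}

Theorem \ref{thm:int} implies $\ef(\CC[H])\le\dof(H)$. No constant larger than $\dof(H)$ can replace the efficiency in that theorem for all $P$. The last result says that $\dof(H)$ itself can.

\begin{thm}
\label{thm:dof}
Let $H\in\Z^{K\times K}$ and $P>N$. Then
\[
\Cs(P/N)\ge\frac12\log\Big(\frac PN\Big)\dof(H).
\]
\end{thm}

\section{Codebooks for the DD-IFC}
\label{sec:ddc}

\begin{lem}
\label{lem:power}
Let $\C$ be a codebook for $H'\in\CC[H]$, with $m$, $W$ and $r_j$ as in Definitions \ref{def:ef} and \ref{def:class}. For every $l\ge1$, the Cartesian powers $\A_j=(r_j\C_j)^l\subset\Z^{ml}$ form a codebook for $H$, with $|\A_j|=|\C_j|^l$ and $|\B_i|\le W^{ml}$.
\end{lem}

\begin{proof}
In each of the $l$ blocks, $\sum_jH(i,j)\,r_jc_j=d_i\sum_jH'(i,j)\,c_j$. The right side determines $c_i$ and takes at most $W^m$ values.
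\end{proof}

\section{Return to the Gaussian Channel}
\label{sec:gifc}

\subsection{Integer Channel Gains}
\label{sec:int}

\begin{lem}
\label{lem:main}
Fix $H\in\Z^{K\times K}$, $0<\rho<\frac12\log(P/N)$ and $\eta>0$. The following holds for all sufficiently large $n$. Let $\A_1,\dots,\A_K\subset\Z^k$ be finite nonempty sets, in any dimension $k$, whose output sets satisfy $|\B_i|\le2^{n\rho}$. Let $(a_1,\dots,a_K)\in\A_1\times\dots\times\A_K$ have any given distribution and be independent of the noise. Then there are encoders $\A_j\to\ball(P)$ and decoders such that, with probability at least $1-\eta$, every Receiver $i$ recovers
\[
b_i=\sum_jH(i,j)\,a_j .
\]
\end{lem}

\begin{proof}
Choose $N'$ with $N<N'<2^{-2\rho}P$. Let $\alpha$ be the probability that a uniform point of $\T$ lies in $\ball(P)$. By scaling, the probability that it lies in $\ball(N')$ is $\alpha\,(N'/P)^{n/2}$. Put $\lambda=2K/\eta$ and $S=\lceil\lambda/\alpha\rceil$, so that
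\[
\lambda\le S\alpha\le\lambda+1 .
\]
Draw $g_0,\dots,g_k$ and $u_1,\dots,u_K$ independently and uniformly from $\T$. Define the homomorphism
\[
\phi:\Z^k\times\Z\to\T,\qquad \phi(a,s)=a(1)g_1+\dots+a(k)g_k+s\,g_0 .
\]

{\bf Encoding Scheme:} Transmitter $j$ takes the least $s_j\in\{1,\dots,S\}$ with $\phi(a_j,s_j)+u_j\in\ball(P)$, and sends that point of the ball as $x_j$. If there is no such $s_j$, it sends $0$. The power constraint always holds.

{\bf Decoding Scheme:} Receiver $i$ reduces $y_i$ modulo $L$ and forms $\tilde y_i=y_i-\sum_jH(i,j)u_j\in\T$. It searches for $b\in\B_i$ and an integer $t$ with $|t|\le\kappa S$ such that
\begin{equation}
\label{eq:test}
\tilde y_i-\phi(b,t)\in\ball(N').
\end{equation}
It outputs the first such $b$ in a fixed order, or a default value if there is none.

{\bf Probability of Error:} Fix $a_1,\dots,a_K$ and consider three events:
\begin{itemize}
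\item $E_1$: some transmitter finds no $s_j$;
\item $E_2$: $\|z_i\|^2>nN'$ for some $i$;
\item $E_3$: $\phi(b_i-b,\tau)+z_i\in\ball(N')$ in $\T$, for some $i$, some $b\in\B_i\setminus\{b_i\}$ and some integer $\tau$ with $|\tau|\le2\kappa S$.
\end{itemize}
Suppose that none of them occurs. Since $E_1$ does not occur and the gains are integers,
\begin{equation}
\label{eq:rec}
\tilde y_i=\phi(b_i,t_i)+z_i,\qquad\text{where } t_i=\sum_jH(i,j)s_j \text{ and } |t_i|\le\kappa S .
\end{equation}
The pair $(b_i,t_i)$ passes the test \eqref{eq:test}, because $E_2$ does not occur. A pair $(b,t)$ with $b\neq b_i$ cannot pass, because it would give $E_3$ with $\tau=t_i-t$. So every receiver is correct. It remains to bound the three probabilities.

\begin{enumerate}
\item For each $s$, the point $\phi(a_j,s)+u_j$ is uniform and independent of $\phi$. For $s'\ne s$, the point $\phi(a_j,s')+u_j$ differs from it by $(s'-s)g_0$, which is uniform and is determined by $\phi$. The $S$ candidates of Transmitter $j$ are therefore uniform and pairwise independent. The number of them in $\ball(P)$ has mean $S\alpha$ and variance at most $S\alpha$. By Chebyshev's inequality it is zero with probability at most $1/(S\alpha)$. Thus $\Pr(E_1)\le K/\lambda=\eta/2$.

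\item Since $N'>N$, Chebyshev's inequality gives $\Pr(E_2)\to0$.

\item The triples $(i,b,\tau)$ in $E_3$ range over a set that does not depend on $\phi$. For each of them $b_i-b\ne0$, so $\phi(b_i-b,\tau)+z_i$ is uniform on $\T$, by \eqref{eq:unif} and the independence of $z_i$ and $\phi$. The union bound gives
\begin{equation}
\label{eq:union}
\Pr(E_3)\le K\,2^{n\rho}\,(4\kappa S+1)\,\alpha\Big(\frac{N'}P\Big)^{n/2}
\le5K\kappa(\lambda+1)\Big(\frac{2^{2\rho}N'}{P}\Big)^{n/2}\longrightarrow0 .
\end{equation}
\end{enumerate}
None of these bounds depends on $k$, the sets $\A_j$ or the points $a_j$. For large $n$ their sum is at most $\eta$. Average over $(a_1,\dots,a_K)$, and fix a value of $(\phi,u_1,\dots,u_K)$ whose error probability is at most the mean.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:int}]
Take a codebook $\C$ for a matrix in $\CC[H]$, and take $0<\rho<\frac12\log(P/N)$. Let $l=\lfloor n\rho/(m\log W)\rfloor$, and use the sets $\A_j$ of Lemma \ref{lem:power} as message sets. Then $|\B_i|\le W^{ml}\le2^{n\rho}$. By Lemma \ref{lem:main}, Receiver $i$ recovers $b_i$, and hence $a_i$, with arbitrarily small error probability for large $n$. The rate of user $j$ is
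\[
\frac ln\log|\C_j|\longrightarrow\rho\,\frac{\log|\C_j|}{m\log W},
\]
so the sum-rate $\rho\,\ef(\C)$ is achievable. Now take $\rho$ close to $\frac12\log(P/N)$ and $\ef(\C)$ close to $\ef(\CC[H])$.
\end{proof}

\subsection{Real Channel Gains}
\label{sec:real}

\begin{proof}[Proof of Theorem \ref{thm:real}]
It suffices to prove Lemma \ref{lem:main} with $Z$ in place of $N$, and with $b_i$, $\B_i$ and $\kappa$ defined by $\hat H$. The proof of Theorem \ref{thm:int} then applies unchanged.

Use the same scheme with $\hat H$ in place of $H$, and with $Z<N'<2^{-2\rho}P$. The bound on $E_1$ is unaffected. Outside $E_1$, Equation \eqref{eq:rec} holds with $z_i$ replaced by the real vector
\[
z_i'=z_i+\sum_j\Delta(i,j)\,x_j .
\]
This noise depends on $\phi$ through the choice of the $s_j$. We remove the dependence by a union bound over that choice.

For a fixed $\mathbf s\in\{1,\dots,S\}^K$, let $F_{\mathbf s}$ be the event that all $K$ points $\phi(a_j,s_j)+u_j$ lie in $\ball(P)$. On $F_{\mathbf s}$, call these points $x_j$, form $z_i'$ from them, and define $E_2'$ and $E_3'$ by replacing $z_i$ with $z_i'$ in $E_2$ and $E_3$. An error outside $E_1$ implies $F_{\mathbf s}\cap(E_2'\cup E_3')$ for some $\mathbf s$.

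Because of the $u_j$, the $K$ points are uniform on $\T$ and independent of each other, of $\phi$ and of the noise. Hence $\Pr(F_{\mathbf s})=\alpha^K$. Given $F_{\mathbf s}$, the $x_j$ are uniform on $\ball(P)$, these independences persist, and $\phi$ keeps its law. In particular $z_i'$ is then independent of $\phi$, so \eqref{eq:union} bounds $\Pr(E_3'\mid F_{\mathbf s})$. Next, expanding the square gives
\[
\|z_i'\|^2\le\|z_i\|^2+n(Z-N)+2\sum_j\Delta(i,j)\langle x_j,z_i\rangle+\sum_{j\ne j'}\Delta(i,j)\Delta(i,j')\langle x_j,x_{j'}\rangle .
\]
A uniform point $x$ of $\ball(P)$ satisfies $\mathbb E\langle x,v\rangle^2\le P\|v\|^2$ for every fixed $v$, by rotational symmetry. So each inner product above has second moment $O(n)$, and is $o(n)$ in probability. As $N'>Z$, it follows that $\Pr(E_2'\mid F_{\mathbf s})\to0$. Both estimates are uniform in $\mathbf s$, in $k$, and in the sets and messages. The error probability is therefore at most
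\[
\frac\eta2+S^K\alpha^K\,o(1)\le\frac\eta2+(\lambda+1)^K\,o(1),
\]
which is below $\eta$ for large $n$. Fix $(\phi,u_1,\dots,u_K)$ as before.
\end{proof}

\subsection{Degrees of Freedom}
\label{sec:dof}

We round a code designed for a very high SNR to the integers, following Etkin and Ordentlich \cite[Lemma 4]{EO}, and carry it to the given SNR by Lemma \ref{lem:main}. We also use the standard bound for treating interference as noise \cite[Chapter 6]{EK}: on a discrete memoryless interference channel with independent inputs $a_j$ and outputs $b_i$, the rates $I(a_i;b_i)$ are simultaneously achievable.

\begin{proof}[Proof of Theorem \ref{thm:dof}]
Normalize $N=1$ and fix $Q\ge1$. By Fano's inequality there is a code of some length $m$ and power $Q$ whose messages $w_i$ satisfy
\[
\sum_iI(w_i;y_i)\ge m\,(\Cs(Q)-1).
\]
Round each coordinate of $x_j$ toward zero to get $a_j\in\Z^m$, and put $b_i=\sum_jH(i,j)a_j$. Then $y_i=b_i+e_i+z_i$, where $e_i$ is a function of the messages and has coordinates in $[-\kappa,\kappa]$. Write $h$ for differential entropy. Since $w_i\to a_i\to b_i$ is a Markov chain,
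\begin{align*}
I(w_i;y_i)&\le I(w_i;b_i)+I(w_1,\dots,w_K;y_i\mid b_i)\\
&\le I(a_i;b_i)+h(e_i+z_i)-h(z_i)\\
&\le I(a_i;b_i)+\frac m2\log(1+\kappa^2).
\end{align*}

Let $\C_j$ be the support of $a_j$. The output sets of $(\C_1,\dots,\C_K)$ consist of integer points of norm at most $\kappa\sqrt{mQ}$. The unit cubes centered at such points lie in a ball of radius $\frac32\kappa\sqrt{mQ}$. A ball of radius $r\sqrt m$ in $\R^m$ has volume at most $(2\pi er^2)^{m/2}$. So each output set has at most $(7\kappa\sqrt Q)^m$ elements.

Take $0<\rho<\frac12\log P$ and $l=\lfloor n\rho/(m\log(7\kappa\sqrt Q))\rfloor$. Choose a code of length $l$ for the noiseless channel with input alphabets $\C_j$, with rates approaching $I(a_i;b_i)$. Lemma \ref{lem:main}, applied to $\A_j=\C_j^l$ and to the input distribution of this code, delivers its outputs in $n$ uses of the G-IFC with power $P$. Therefore
\[
\Cs(P)\ge\rho\,\frac{\Cs(Q)-1-\frac K2\log(1+\kappa^2)}{\log(7\kappa\sqrt Q)} .
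\]
Take the limit superior as $Q\to\infty$, and then let $\rho\to\frac12\log P$.
\end{proof}

\section{Conclusion}
\label{sec:conc}

The achievable rates of \cite{JV} follow from one random homomorphism into a torus, with one extra integer coordinate to meet the power constraint. For integer gains, the only feature of the noiseless channel that enters the error analysis is the size of its output sets. This removes the need for layered codes, and it shows that the sum capacity of such a channel is at least $\dof(H)\cdot\frac12\log\mathrm{SNR}$ at every $\mathrm{SNR}>1$. Like the earlier proofs, the argument shows that good codes exist and does not provide an efficient encoder or decoder.

\end{document}
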